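# A Short Convergence Proof for Two Distributed Algorithms for Solvable Linear Equations with Laplacian Sparse Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short proof is given for the two convergence theorems of Wang, Gao, Yu, Ren, Lian, and Wu on solvable, Laplacian sparse linear equations over a fixed, undirected, and connected network. Their main theorem states that an approximated Newton-based algorithm with coefficients $\gamma_i>1$ converges at a linear rate, even if the solution is not unique. We follow the residual of the agents' equations instead of the error in their states. Since each equation involves at most two agents, the inequality $(s+t)^2\le 2s^2+2t^2$ shows that a nonzero residual shrinks, and a geometric series completes the proof. No eigenvalues, diagonalization, or matrix square roots are needed. The theorem on the gradient-based algorithm follows in the same way, for the original range of step sizes.

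*Keywords:* distributed method, linear equations, Laplacian sparse matrix, linear convergence

## 1. Introduction

When the rows of a system $Ax=b$ are spread over a network of agents, the cost of solving it depends heavily on how much the agents must exchange. A sparse $A$ offers an opportunity to reduce this cost.

In [1], neighbors exchange estimates of the whole vector $x$. In [2], sparsity is used to shorten the messages. For Laplacian sparse $A$, Wang et al. [3, 4] propose two algorithms in which a message concerns only the two agents on its link. One is gradient descent on a quadratic penalty function. The other is an approximated Newton's method related to that of [5]. The conference paper [3] analyzes the second algorithm when the solution is unique. The main result of [4], its Theorem 2, removes this restriction by studying the spectrum of the iteration matrix, the multiplicities of its eigenvalue $1$, and the corresponding eigenspace.

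The closest general results concern iterations for semidefinite systems. Keller [6] gives the classical convergence criterion, and contraction in the energy seminorm is studied in [7, 8, 9]. Lemma 1 below is an elementary form of that contraction principle. Our other ingredients also have precedents. A truncated Neumann series amounts to several steps of a stationary iteration; see, e.g., [10, Section 2.1]. Block Jacobi methods for least squares, which act on the residual through projections, appear in [11]. Choosing the damping from the number of blocks that share an equation is due to work such as [12, 13]; see also [14].

In this paper, these ideas are combined into a direct proof of both theorems of [4]. As in [4], the system is solvable and Laplacian sparse, the network is fixed, undirected, and connected, and the parameters lie in the ranges recalled in Section 4. The initial states, the rank of $A$, and the dimensions of the agents' states are arbitrary. The algorithms and theorems belong to [3, 4], and our contribution is the simplified proof. It uses no result from the papers cited above.

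Sections 2 and 3 fix the notation and introduce the residual. Section 4 states both theorems and proves the main one. Section 5 compares the proof with earlier ones, and Section 6 concludes. The gradient theorem is proved in Section 7.

## 2. Preliminaries

All matrices are real, and $\|\cdot\|$ is the Euclidean norm. A sequence $y(k)$ converges to $y$ *at a linear rate* if $\|y(k)-y\|\le aq^k$ for some $a>0$, some $q\in(0,1)$, and all $k$.

### 2.1. Graph Theory

Throughout, $\mathcal G$ is a fixed undirected graph without loops on $V=\{1,\dots,M\}$. Its vertices are the agents, and $N_i$ is the set of neighbors of agent $i$.

### 2.2. Laplacian Sparse Matrix

Partition $x$ into parts $x_1,\dots,x_M$ and $b$ into parts $b_1,\dots,b_M$, and let $A_{ij}$ be the corresponding blocks of $A$.

**Definition 1** ([4])**.** The matrix $A$ is *Laplacian sparse* for $\mathcal G$ if $A_{ij}=0$ whenever $j\notin N_i\cup\{i\}$.

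## 3. Problem Formulation

**Assumption 1.** The graph $\mathcal G$ is connected.

**Assumption 2.** The matrix $A$ is Laplacian sparse for $\mathcal G$.

Agent $i$ keeps an estimate $x_j^{(i)}$ of $x_j$ for each $j\in N_i\cup\{i\}$. Let $x^{(i)}$ be the stack of these estimates, $\boldsymbol x$ the stack of $x^{(1)},\dots,x^{(M)}$, and $x^\star$ the subvector formed by $x_1^{(1)},\dots,x_M^{(M)}$. The agents aim to satisfy

$$
\sum_{j\in N_i\cup\{i\}}A_{ij}x_j^{(i)}=b_i\quad(i\in V),\qquad
x_j^{(i)}-x_j^{(j)}=0\quad(i\in V,\ j\in N_i). \tag{1}
$$

Write (1) as $R\boldsymbol x=c$, with $R=(R_1\ \cdots\ R_M)$, where the block column $R_i$ multiplies $x^{(i)}$. This system has two properties.

**P1)** *Each row of $R$ is nonzero in at most two of the blocks $R_i$.* Indeed, an equation of the first kind in (1) involves one agent, and an equation of the second kind involves two.

**P2)** *Under Assumption 2, every solution $x$ to $Ax=b$ gives a solution $x_j^{(i)}=x_j$ to (1), and every solution to (1) satisfies $Ax^\star=b$.* Both claims follow by substitution.

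The penalty function of [4, Eq. (6)] is

$$
f_p(\boldsymbol x)=\tfrac12\|R\boldsymbol x-c\|^2,
$$

where each edge in that formula is counted once, in agreement with [4, Eqs. (8) and (13)]. Its Hessian is $H=R^TR$, with diagonal blocks $H_{ii}=R_i^TR_i$. The residual and the gradient at step $k$ are

$$
r(k)=R\boldsymbol x(k)-c,\qquad g(k)=R^Tr(k).
$$

Let $W$ be the range of $R$. A nonzero vector is not orthogonal to itself, so

$$
R^Tr\ne0\quad\text{for every nonzero } r\in W. \tag{2}
$$

## 4. Convergence of the Communication-efficient Algorithms

Both algorithms have the form

$$
\boldsymbol x(k+1)=\boldsymbol x(k)-Q\,r(k) \tag{3}
$$

for a constant matrix $Q$. For such an iteration, strict decrease of the residual is enough.

**Lemma 1.** *Let Assumption 2 hold and let $Ax=b$ be solvable. Suppose that $\|(I-RQ)r\|<\|r\|$ for every nonzero $r\in W$. Then, from any initial state, $\boldsymbol x(k)$ in (3) converges to a minimizer of $f_p$ and $x^\star(k)$ converges to a solution to $Ax=b$, both at a linear rate.*

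*Proof.* The unit sphere of $W$ is compact, so there is $q\in(0,1)$ with $\|(I-RQ)r\|\le q\|r\|$ for all $r\in W$. By P2), $c\in W$, and thus $r(k)\in W$ for all $k$. Since $r(k+1)=(I-RQ)r(k)$, we have $\|r(k)\|\le q^k\|r(0)\|$. The increments in (3) are therefore summable, and $\boldsymbol x(k)$ has a limit with

$$
\|\boldsymbol x(k)-\boldsymbol x(\infty)\|\le\sum_{l\ge k}\|Qr(l)\|\le\frac{\|Q\|\,\|r(0)\|}{1-q}\,q^k .
$$

The limit has zero residual. Hence it minimizes $f_p$, and its subvector $x^\star(\infty)$ solves $Ax=b$ by P2). □

### 4.1. Algorithm Based on Gradient Descent Method

The first algorithm [4, Eq. (11)] is

$$
\boldsymbol x(k+1)=\boldsymbol x(k)-\alpha g(k). \tag{4}
$$

**Theorem 1** ([4, Theorem 1])**.** *Let Assumption 2 hold, let $Ax=b$ be solvable, and let $0<\alpha<2/\lambda_{\max}(H)$. Then, from any initial state, $\boldsymbol x(k)$ in (4) converges to a minimizer of $f_p$ and $x^\star(k)$ converges to a solution to $Ax=b$, both at a linear rate.*

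The proof is given in Section 7.

### 4.2. Algorithm Based on Approximated Newton's Method

Given coefficients $\gamma_i>1$, let

$$
D_i=\gamma_iR_i^TR_i,\qquad D=\operatorname{diag}(D_1,\dots,D_M),\qquad F=H-D.
$$

The second algorithm [4, Eqs. (16) and (17)] is

$$
\boldsymbol x(k+1)=\boldsymbol x(k)-\left(D^{-1}-D^{-1}FD^{-1}\right)g(k). \tag{5}
$$

The inverse exists under Assumption 1 when $M\ge2$. Every agent $i$ then has a neighbor, so every coordinate of $x^{(i)}$ occurs in a scalar equation of the second kind in (1), where it is the only unknown of agent $i$. Thus $R_i$ has full column rank. When $M=1$, (5) is defined only if $D$ is invertible, and the proof below then applies unchanged.

**Theorem 2** ([4, Theorem 2])**.** *Let Assumptions 1 and 2 hold, let $Ax=b$ be solvable, and let $\gamma_i>1$ for all $i\in V$. Then, from any initial state, $\boldsymbol x(k)$ in (5) converges to a minimizer of $f_p$ and $x^\star(k)$ converges to a solution to $Ax=b$, both at a linear rate.*

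*Proof.* Since $F=R^TR-D$, (5) has the form (3) with $Q=(2D^{-1}-D^{-1}R^TRD^{-1})R^T$. With $K=RD^{-1}R^T$, this gives

$$
I-RQ=I-2K+K^2=(I-K)^2 .
$$

As $I-K$ maps $W$ into $W$, by Lemma 1 it suffices to show that $\|r-Kr\|<\|r\|$ for every nonzero $r\in W$.

Write $Kr=\sum_iu_i$, where $u_i=R_iD_i^{-1}R_i^Tr$. The definition of $D_i$ gives

$$
R_i^Tr=\gamma_iR_i^Tu_i. \tag{6}
$$

By (2) and (6), the $u_i$ are not all zero. Since $u_i$ lies in the range of $R_i$, (6) also gives $u_i^Tr=\gamma_i\|u_i\|^2$. By P1), at most two of the $u_i$ are nonzero in any given coordinate, so $(s+t)^2\le2s^2+2t^2$ yields $\|\sum_iu_i\|^2\le2\sum_i\|u_i\|^2$. Therefore,

$$
\begin{aligned}
\|r-Kr\|^2
&=\|r\|^2-2\sum_{i\in V}\gamma_i\|u_i\|^2+\Big\|\sum_{i\in V}u_i\Big\|^2\\
&\le\|r\|^2-2\sum_{i\in V}(\gamma_i-1)\|u_i\|^2\;<\;\|r\|^2 .
\end{aligned} \tag{7}
$$

□

The following remarks are not needed for either theorem.

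**Remark 1.** By (6), $\gamma_iu_i$ is the orthogonal projection of $r$ onto the range of $R_i$. It is the part of the residual that agent $i$ could remove alone. Dividing it by $\gamma_i>1$ keeps the agents from overshooting too far when they act together. The theorem does not extend to all $\gamma_i\ge1$: for two adjacent agents with $A=0$, $b=0$, and $\gamma_1=\gamma_2=1$, both $R_1$ and $R_2$ have range $W$. Then $K=2I$ on $W$, and the residual never changes.

**Remark 2** (An explicit rate)**.** Let $\mu$ be the smallest positive eigenvalue of $H$, and let $h_i=\lambda_{\max}(H_{ii})$. The matrix $RR^T$ has range $W$ and the same positive eigenvalues as $H$. Together with (6), this gives

$$
\mu\|r\|^2\le\sum_i\|R_i^Tr\|^2\le\sum_i\gamma_i^2h_i\|u_i\|^2,\qquad r\in W.
$$

Substituting into (7), and applying the result once for each factor of $(I-K)^2$, we obtain

$$
\|r(k+1)\|\le\Big(1-2\mu\min_{i\in V}\frac{\gamma_i-1}{\gamma_i^2h_i}\Big)\|r(k)\| .
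$$

This bound is minimized by $\gamma_i=2$, the value used in the simulations of [4]. It does not settle the comparison between the rates of (4) and (5) raised in [4, Remark 9].

## 5. Proof Comparison

The proof in [4] follows the error in $\boldsymbol x$, which is multiplied by $(D^{-1}F)^2$ at each step. This matrix fixes every vector in $\ker H$, so it is not a contraction when the solution is not unique. Much of that proof serves to separate these fixed directions from the others. The residual does not see them, because $\ker H=\ker R$. Table 1 lists the resulting savings.

**Table 1: Steps in the two proofs**

| Step in [4] | In this paper |
|---|---|
| S1): spectral bound, using $D^{1/2}$, a similarity, and an auxiliary quadratic function | Inequality (7) |
| S2): equality of algebraic and geometric multiplicities | Not needed |
| S3): identification of the fixed vectors with $\ker H$ | Not needed |
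| Spectral criterion for the convergence of matrix powers | Compactness and a geometric series |
| Theorem 1: two cases and three further lemmas | Lemma 1 and inequality (8) |

Theorem 2 can also be deduced from the general theory. Keller's theorem [6, Theorem 2] states that if $H$ is symmetric, $D$ is invertible, and $D+D^T-H$ is positive definite, then the powers of $I-D^{-1}H$ converge if and only if $H$ is positive semidefinite. Citing it leaves the treatment of singular $H$ inside the citation. A self-contained spectral version of this route proves that $2D-H$ is positive definite, diagonalizes $H$ and $D$ simultaneously, and treats zero and positive eigenvalues separately. Here (7) takes the place of the definiteness check and is already the required decrease, so the spectral theorem is not used.

The energy approach is closest to ours, since $\|r\|$ is the $H$-seminorm of the error. In a recent form [9, Theorem 4.4], it takes a definiteness condition as a hypothesis and obtains convergence modulo $\ker H$, with an exact rate identity, from an auxiliary space lemma. Theorem 2 does not need that identity. The calculation (7) and the geometric series in Lemma 1 give convergence of the states themselves.

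## 6. Conclusions

In this paper, both convergence theorems of [4] were proved under their original hypotheses by following the residual of the agents' equations. Unique and multiple solutions were treated together. For the approximated Newton-based algorithm, the decisive fact was that no equation involves more than two agents. This fact explains the condition $\gamma_i>1$ and also gives an explicit bound on the rate.

## 7. Proof of Theorem 1

The iteration (4) has the form (3) with $Q=\alpha R^T$. Let $r\in W$ be nonzero and let $g=R^Tr$, which is nonzero by (2). Then

$$
\begin{aligned}
\|(I-RQ)r\|^2&=\|r\|^2-2\alpha\|g\|^2+\alpha^2g^THg\\
&\le\|r\|^2-\alpha\big(2-\alpha\lambda_{\max}(H)\big)\|g\|^2<\|r\|^2,
\end{aligned} \tag{8}
$$

and Lemma 1 applies. □
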